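\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\bf E}} \def\P{{\bf P}} \def\d{\mathrm{d}}
\def\R{{\mathbb R}} \def\T{{\mathbb T}}
\def\cN{{\cal N}} \def\cF{{\cal F}} \def\cM{{\cal M}} \def\cQ{{\cal Q}}
\def\cD{{\cal D}} \def\cG{{\cal G}} \def\cI{{\cal I}} \def\cR{{\cal R}}
\def\ve{\varepsilon} \def\wh{\widehat} \def\wt{\widetilde}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Periodic regression with pure jump noise.\\
The critical intensity for the Pinsker rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal of Sobolev smoothness $k$ is observed over $n$ periods in
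compound Poisson noise of intensity $\lambda$ and is estimated from its first $n$
empirical Fourier coefficients. We find the exponent of the minimax robust risk for
every $\lambda$. Above the intensity $3\pi/(6\pi-16)=3.307\ldots$ the risk has the
Pinsker order $n^{-2k/(2k+1)}$. Below it the risk is polynomially smaller, with an
explicit exponent that varies continuously with $\lambda$.
\end{abstract}

\section{Introduction}\label{In}

Consider the regression model
\begin{equation}\label{In.1}
\d y_t=S(t)\,\d t+\d\xi_t\,,\quad 0\le t\le n\,,\qquad \xi_t=\sum_{i=1}^{N_t}Y_i\,,
\end{equation}
where $S$ is an unknown 1-periodic function, $(N_t)$ is a homogeneous Poisson
process, and the jumps $Y_i$ are i.i.d.\ and independent of $(N_t)$. The jump law is
fixed and satisfies the following condition.

\medskip\noindent
${\bf J)}$ {\sl $Y_1$ has a bounded continuous density $p$, $\E Y_1=0$, and
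$\E e^{c|Y_1|}<\infty$ for some $c>0$.}
\medskip

Let $\cQ_\lambda$ be the family of the laws of $\xi$ with intensity at most
$\lambda$. An estimator $\wt S$ is judged by the robust risk
$$
\cR^*_n(\wt S,S)=\sup_{Q\in\cQ_\lambda}\E_{Q,S}\|\wt S-S\|^2 ,
$$
where $\|\cdot\|$ is the norm of $L_2[0,1]$. The signal lies in the Sobolev ball
$W^k_r$ of 1-periodic $C^k$ functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$, where
$k\ge1$ is an integer. Let $(\phi_i)_{i\ge1}$ be the basis
$1,\sqrt2\cos2\pi t,\sqrt2\sin 2\pi t,\ldots$ and put
$$
\wh\theta_{i,n}=\frac1n\int_0^n\phi_i(t)\,\d y_t\,.
$$

Konev and Pergamenshchikov \cite{KP1,KP2} constructed a model selection procedure
from $\wh\theta_{1,n},\ldots,\wh\theta_{n,n}$ and proved that its robust risk attains
the Pinsker bound \cite{Pi}, which has order $n^{-2k/(2k+1)}$. Their example of a
noise family consists of sums of a Brownian motion and a compound Poisson process.
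The jumps play no part in their lower bound, which is derived from the requirement
that the family contain a pure Brownian motion.

We ask whether the jumps alone force the Pinsker rate. If the whole path of
\eqref{In.1} is available, one can subtract the jumps and recover $S$ exactly. The
meaningful comparison is therefore with estimators that use the same data as the
procedure. Accordingly we study
\begin{equation}\label{In.2}
\cM_n(\lambda)=\inf_{\wt S}\,\sup_{S\in W^k_r}\cR^*_n(\wt S,S)\,,
\end{equation}
where $\wt S$ runs over all measurable functions of
$\wh\theta_{1,n},\ldots,\wh\theta_{n,n}$. There are about $\lambda n$ jumps, each
with an unknown phase and size, so a count of parameters suggests that they can be
removed only if $\lambda<1/2$. It turns out that the Pinsker rate can be improved up
to the much larger intensity
$$
\lambda_*=\frac{3\pi}{6\pi-16}\,,
$$
and not beyond it. The gain comes from rare intervals of phase, of length about
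$n^{-1}\ln n$, which receive unusually few jumps.

The efficiency theorem of \cite{KP2} has been extended to Ornstein--Uhlenbeck,
semi-Markov and L\'evy noises \cite{KP3,BBP,BCP}. To our knowledge, the lower bounds
in this line of work all come from a Gaussian member of the family. The cancellation
of impulses by means of unused Fourier coefficients goes back to Wolf \cite{Wo}, and
the count of two coefficients per impulse underlies \cite{VMB}. The super-resolution
theorems of Donoho \cite{Do} and of Cand\`es and Fernandez-Granda \cite{CF} recover all
the impulses under density or separation conditions, which fail here for
$\lambda>1/2$. Hohage and Werner \cite{HW} obtain fast rates for impulsive noise
concentrated on a small set, a property that the Fourier truncation destroys. Rates
of the form obtained below are known for regression with irregular one-sided errors
\cite{JMR}, where the exponent is part of the assumption on the error law. Here it is
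produced by a large deviation problem, much as in the theory of Lifshitz tails. We
know of no earlier determination of the minimax rate when the number of unknown
impulses is proportional to the number of coefficients.

Section~\ref{Ep} constructs an estimator. The results are stated in Section~\ref{Mr}
and illustrated in Section~\ref{Ex}. The upper bound is proved in Section~\ref{Up} and
the lower bound in Section~\ref{Lo}. The Appendix contains the analytic tools. The
letters $c,C$ denote positive constants that do not depend on $n$.

\section{Estimation procedure}\label{Ep}

We first fold the observations. Let $T_i$ be the jump times in $[0,n]$ and define
on $\R$ the $n$-periodic objects
$$
s(x)=S(x/n)\,,\qquad \cN=\sum_i Y_i\sum_{m\in\mathbb Z}\delta_{nT_i+mn}\,,\qquad
X=s(x)\,\d x+\cN\,.
$$
The atoms of $\cN$ are called \emph{spikes}. On each interval of length $n$ they form
a Poisson process with the same intensity as $(N_t)$. Moreover,
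$n\wh\theta_{i,n}=\int_{[0,n)}\phi_i(x/n)\,X(\d x)$.

Let $f$ be a real entire function of exponential type at most $\pi$ with
$f(x)=O(x^{-2})$ on $\R$. Its Fourier transform vanishes outside $(-\pi,\pi)$, so its
$n$-periodization is a combination of the $\phi_i(x/n)$, $i\le n$. Hence
$X(f)=\int f\,\d X$ is a linear function of the data.

The function $\omega(z)=z/(1+\sqrt{1-z^2})$ maps the slit plane
$\cD=\mathbb C\setminus\{x\in\R:|x|\ge1\}$ conformally onto the unit disc. For
$v\in[-1,1]$ put
$$
b(z,v)=\frac{\omega(z)-\omega(v)}{1-\omega(z)\omega(v)}\,,\qquad
G(z,v)=-\ln|b(z,v)|\,,
$$
and write $G\mu(z)=\int_{-1}^1G(z,v)\mu(v)\,\d v$. Thus $G$ is the Green function of
$\cD$. For $|x|<1$ one has $G1(x)=\pi\sqrt{1-x^2}$ and
\begin{equation}\label{Ep.1}
G(x,v)=\ln\frac{1-xv+\sqrt{(1-x^2)(1-v^2)}}{|x-v|}\le\ln\frac2{|x-v|}\,.
\end{equation}
Define the continuous, strictly decreasing function
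\begin{equation}\label{Ep.2}
\Psi(q)=\frac8\pi\int_0^1\frac{t^{2q}}{1+t^2}\,\d t\,,\qquad
\Psi(0)=2\,,\quad\Psi(2)=\frac1{\lambda_*}\,.
\end{equation}

Fix $0<q<2$ with $\lambda\Psi(q)<1$. Proposition~\ref{A2} provides a continuous
profile $0\le\mu\le\lambda$ on $[-1,1]$, vanishing on some $[-\ve_0,\ve_0]$, with two
properties. The potential $U=G(1-2\mu)$ is even and strictly decreases to $0$ on
$[0,1]$. With $U_0=U(0)$,
\begin{equation}\label{Ep.3}
\cI:=\int_{-1}^1\Big(\mu\ln\frac\mu\lambda-\mu+\lambda\Big)\d x<qU_0\,.
\end{equation}

A \emph{level} is the square $L=\ell^2$ of a positive integer such that
$$
n^{1/4}\le e^{LU_0}\le n^{k/(kq+1)}\,.
$$
All levels are of order $\ln n$. Cut $[-L,L]$ into $2\ell$ closed intervals $I_i$ of
length $\ell$ and set $m_i=[\int_{I_i}\mu(x/L)\,\d x]$, where $[\cdot]$ is the integer
part. A list of points is \emph{regular} if it consists of $m_i$ points from each
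$I_i$, repetitions being allowed.

Put $w_L(x)=\min(1,|L/x|^{k+2})$. Let $\cF_L$ be the class of real entire functions
of type at most $\pi$ such that $|f|\le e^{LU_0}$ on $[-L,L]$ and $|f|\le w_L$ on the
rest of $\R$.

Consider triples $(j,L,P)$, where $0\le j<n$ is an integer, $L$ is a level and $P$
is a polynomial of degree less than $k$ with coefficients in
$n^{-k}\mathbb Z\cap[-n,n]$. The triple is \emph{accepted} if there is a signed
measure $\cN'$, carried by a regular list and of total variation at most $L^6$, such
that
\begin{equation}\label{Ep.4}
\Big|X(f(\cdot-j))-\int Pf\,\d x-\cN'(f)\Big|\le L^6
\quad\mbox{for all }f\in\cF_L\,.
\end{equation}
These measures $\cN'$ form a weakly compact set, so acceptance is a closed condition
on the data.

Set $h=1/[n^{1/(kq+1)}]$. Cut $[0,1)$ into intervals of length $h$, and each of these
into $2k$ equal pieces. For every second piece, the integers $j$ with $j/n$ in the
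piece form a \emph{block}. In each block choose, by a fixed rule, an accepted triple
of the highest level and record the pair $(j/n,P(0))$. If no triple is accepted,
record $(j/n,0)$ for the first $j$ of the block. On each interval of length $h$, the
estimator $\wh S_q$ is the polynomial of degree less than $k$ that interpolates the
$k$ recorded pairs.

\section{Main results}\label{Mr}

Condition ${\bf J)}$ is assumed throughout.

\begin{theorem}\label{Th1}
If $0<q<2$ and $\lambda\Psi(q)<1$, then, as $n\to\infty$,
$$
\sup_{S\in W^k_r}\cR^*_n(\wh S_q,S)\le n^{-2k/(kq+1)+o(1)}\,.
$$
\end{theorem}

\begin{theorem}\label{Th2}
If $0<q\le2$ and $\lambda\Psi(q)>1$, or if $q=0$ and $\lambda>0$, then
$$
\liminf_{n\to\infty}\,n^{2k/(kq+1)}\,\cM_n(\lambda)>0\,.
$$
This remains true when the intensity is known to equal $\lambda$.
\end{theorem}

A projection estimator has risk $O(n^{-2k/(2k+1)})$ for every $\lambda$. Together
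with the two theorems, this determines the exponent.

\begin{corollary}\label{Co}
Let $q_\lambda=0$ for $\lambda\le1/2$ and $q_\lambda=2$ for $\lambda\ge\lambda_*$. For
$1/2<\lambda<\lambda_*$ let $q_\lambda\in(0,2)$ be the root of
$$
\lambda\int_0^1\frac{t^{2q}}{1+t^2}\,\d t=\frac\pi8\,.
$$
Then for every $\lambda>0$
$$
\lim_{n\to\infty}\frac{\ln\cM_n(\lambda)}{\ln n}=-\frac{2k}{kq_\lambda+1}\,.
$$
For $\lambda>\lambda_*$ one has, more precisely,
$\cM_n(\lambda)\asymp n^{-2k/(2k+1)}$.
\end{corollary}

\begin{remark}\rm
The upper bound of \cite{KP2} covers $\cQ_\lambda$. So for $\lambda>\lambda_*$ their
procedure is rate optimal in \eqref{In.2}, although the family contains no Gaussian
law. For $\lambda<\lambda_*$ it loses a power of $n$. Indeed, it has the form
$\sum\wh\gamma(i)\wh\theta_{i,n}\phi_i$ with random nonincreasing weights in $[0,1]$.
Take $m=[n^{1/(2k+1)}]$, $S=cm^{-k}\phi_m$ and intensity $\lambda$. If
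$\wh\gamma(m)<1/2$, the $m$th coordinate gives a loss of order $m^{-2k}$ with
probability tending to one. Otherwise the loss is at least
$\frac14\sum_{i<m}\wh\theta_{i,n}^2$, which has mean of order $m/n$ and variance
$O(m/n^2)$ by \cite[Section 4]{KP2}.
\end{remark}

\begin{remark}\rm
The estimator $\wh S_q$ depends on $k$ and $\lambda$, but not on $r$ or $p$. It serves
to identify the rate and is not meant for computation. We do not determine the factor
$n^{o(1)}$ for $\lambda\le\lambda_*$, nor the exact constant for $\lambda>\lambda_*$.
\end{remark}

\section{Example}\label{Ex}

Let the jumps be Gaussian. Corollary~\ref{Co} gives the following orders of
$\cM_n(\lambda)$, up to factors $n^{o(1)}$. They are the same for every law
satisfying ${\bf J)}$.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
\lambda&\le\frac12&\frac{\pi}{4\ln2}\approx1.13&\frac{\pi}{8-2\pi}\approx1.83&
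\ge\lambda_*\approx3.31\\ \hline
q_\lambda&0&1/2&1&2\\
k=1&n^{-2}&n^{-4/3}&n^{-1}&n^{-2/3}\\
k=2&n^{-4}&n^{-2}&n^{-4/3}&n^{-4/5}
\end{array}
$$
In the third column the noise has about $3.66\,n$ unknown parameters and there are $n$
observations. Yet a twice differentiable signal can be estimated with risk much
smaller than $1/n$.

\section{Upper bound}\label{Up}

All estimates in this section are uniform in $S\in W^k_r$ and $Q\in\cQ_\lambda$, and
the terms $o(L)$ are deterministic. An event is \emph{negligible} if its probability
decays faster than every power of $n$. There are polynomially many triples, so we
may discard a negligible event for each of them.

By ${\bf J)}$ and the Poisson tail bound we may assume that all $|Y_i|\le L^2$ and
that each unit interval contains at most $L^2$ spikes. Then
\begin{equation}\label{Up.1}
\int w_L(x-j)\,|\cN|(\d x)\le CL^5\,.
\end{equation}
Let $P_j$ be the Taylor polynomial of degree $k-1$ of $s(j+\cdot)$, with coefficients
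rounded to $n^{-k}\mathbb Z$. For large $n$ they lie in $[-n,n]$. With $L^*$ the
highest level, put
$$
\rho_j=\int|s(j+x)-P_j(x)|\,w_{L^*}(x)\,\d x\,,
$$
and let $\rho_B=\max_{j\in B}\rho_j$ for a block $B$. Taylor's formula gives
$$
\rho_j\le(\ln n)^C\Big(n^{-k}+\int\frac{|s^{(k)}(j+v)|}{1+v^2}\,\d v\Big).
$$
Since $\int_0^n|s^{(k)}|^2\,\d x\le rn^{1-2k}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Up.2}
\sum_B\rho_B^2\le\sum_{j=0}^{n-1}\rho_j^2\le n^{1-2k}(\ln n)^C\,.
\end{equation}

\subsection{Existence of accepted triples}

\begin{proposition}\label{Pr1}
Outside a negligible event, for every block $B$ and every level $L$ with
$e^{LU_0}\rho_B\le1$, some triple $(j,L,P_j)$ with $j\in B$ is accepted.
\end{proposition}

\begin{proof}
The probability that each $j+I_i$ contains at most $m_i$ spikes decreases with the
intensity. By Stirling's formula it is at least
$$
\prod_ie^{-\lambda\ell}\frac{(\lambda\ell)^{m_i}}{m_i!}=e^{-L\cI-o(L)}\,.
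$$
The block contains the centres of at least $cnh/L\ge ce^{qLU_0}/L$ disjoint windows
$[j-L,j+L]$. By \eqref{Ep.3}, one of these windows has the above property, except
with probability $\exp(-n^c)$. Take for $\cN'$ the restriction of $\cN$ to that
window, shifted to the origin. It is carried by a regular list. By \eqref{Up.1} its
total variation is at most $CL^5$, and the left side of \eqref{Ep.4} is at most
$e^{LU_0}\rho_j+CL^5\le L^6$.
\end{proof}

\subsection{Accuracy of accepted triples}

Since the spikes are not observed, we must rule out that a dense configuration
imitates a sparse one together with a wrong polynomial.

\begin{proposition}\label{Pr2}
Let $\ve>0$. Outside a negligible event, every accepted triple satisfies
$$
|P(0)-s(j)|\le e^{\ve L}\big(\rho_j+e^{-LU_0}\big)\,.
$$
\end{proposition}

\begin{proof}
Fix a triple and move $j$ to the origin. Choose $0<a<1$ with $U(a)\le\ve/2$ and put
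$\eta=\exp(-L^{1/4})$. Call a list in $[-L,L]$ \emph{nearly regular} if it arises from
a regular one by moving each point by at most $2\eta$.

Let $Z,Z'$ be nearly regular and let $V$ be any list in $[-L,L]$. Denote by $f$ and
$F$ the functions that Proposition~\ref{A3} associates with the concatenation
$Z+Z'+V$. Apply Proposition~\ref{A1} to $Z$ and to $Z'$ with $\Delta=C/\ell$. Each list
has $O(\ell)$ points within distance $L\Delta$ of any $x$, and
$\ell\ln(L/\eta)=o(L)$. Using also \eqref{Ep.1}, we get for $|x|<L$
\begin{align}
\ln|F(x)|&\le LU(x/L)+o(L)\,,\label{Up.3}\\
\ln|F(x)|&\ge LU(x/L)-o(L)-\sum_{v\in V}\ln\frac{2L}{|x-v|}\,,\label{Up.4}
\end{align}
where \eqref{Up.4} holds if $x$ is at distance at least $\eta$ from $Z$ and $Z'$. By
\eqref{Up.3} and \eqref{A.1}, $f\Pi$ belongs to $e^{o(L)}\cF_L$ whenever $\Pi$ is a
polynomial of degree less than $k$ with coefficients bounded by $1$.

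\medskip
\emph{Step 1. An accepted list misses few spikes.}
There is a family of at most $\exp(CL^{5/4})$ regular lists such that every regular
list is pointwise within $\eta$ of a member of the family. Fix a member $Z_0$ and
condition on the positions of all spikes. Suppose that $[-aL,aL]$ contains spikes
$v_1,\ldots,v_\ell$ at distance more than $2\eta$ from each other and from $Z_0$.
Condition also on the sizes of all the other jumps. Let $K\subset\R^\ell$ be the set
of sizes of these $\ell$ jumps for which the triple is accepted with a list pointwise
within $\eta$ of $Z_0$.

Take $y,y'\in K$ with corresponding lists $Z,Z'$. Let $i$ maximize $|y_i-y_i'|$ and
put $V=(v_m)_{m\ne i}$. The function $F$ vanishes on $Z$, $Z'$ and $V$, while
$|F(v_i)|\ge e^{LU(a)-o(L)}$ by \eqref{Up.4}. By \eqref{A.1}, both $f$ and its
periodization differ from $F$ on $[-L,L]$ by at most $CL$. In the difference of the
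two relations \eqref{Ep.4} the signal, the polynomial and the other jumps cancel.
Therefore
$$
|y_i-y'_i|\,\big(|F(v_i)|-CL\ell\big)\le e^{o(L)}\,.
$$
So $K$ lies in a cube of side $e^{-LU(a)/2}$. As $p$ is bounded, the conditional
probability of $K$ is at most $\exp(-cL^{3/2})$. The union over all $Z_0$ is still
negligible, and we discard it.

\medskip
\emph{Step 2. Few spikes are close to each other.}
The window contains at most $2L^3$ spikes. The probability that at least $L^{4/5}$ of
$2L^3$ independent exponential gaps are shorter than $5\eta$ is at most
$$
(10\lambda\eta L^3)^{L^{4/5}}\le\exp(-L^{21/20}/2)\,.
$$
We discard this negligible event too.

\medskip
\emph{Step 3. Identification of the polynomial.}
Let the triple be accepted with a measure $\cN'$ on a list $Z$, which is within $\eta$
of the member $Z_0$. By Step 2, after the removal of at most $L^{4/5}$ spikes, those in
$[-aL,aL]$ are $5\eta$-separated. By Step 1, all but at most $\ell$ of them are within
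$2\eta$ of points of $Z_0$, and these points are distinct. Hence the spikes in
$[-aL,aL]$ are covered by a nearly regular list $Z'$ together with a set $V_0$ of at
most $2L^{4/5}$ points. We take $V=V_0+V_0$.

Write $P-P_j=A\Pi$, where $A\ge0$ and the largest coefficient of $\Pi$ has modulus
$1$. Apply \eqref{Ep.4} to a multiple of $f\Pi$. The function $F$ vanishes on the
support of $\cN'$ and at all spikes in $[-aL,aL]$. So \eqref{Up.1}, \eqref{Up.3} and
\eqref{A.1} give
\begin{equation}\label{Up.5}
A\,\Big|\int f\Pi^2\,\d x\Big|\le e^{o(L)}\big(e^{LU(a)}+e^{LU_0}\rho_j\big)\,.
\end{equation}

The lists $Z,Z'$ do not meet the interval $|x|\le\ve_0L/2$, and the zeros in $V$ are
double. Thus $F$ has constant sign on this interval. By \eqref{Up.4},
$|F|\ge e^{LU_0-o(L)}$ at the points of $[-1,1]$ that are farther than $1/L$ from $V_0$.
The other points of $[-1,1]$ have measure $O(L^{-1/5})$. Since $|\Pi|\le k$ on $[-1,1]$
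and $\int_{-1}^1\Pi^2\,\d x\ge c$,
$$
\Big|\int_{|x|\le\ve_0L/2}F\,\Pi^2\,\d x\Big|\ge e^{LU_0-o(L)}\,.
$$
By \eqref{Up.3} and \eqref{A.1}, this integral differs from $\int f\Pi^2\,\d x$ by at
most $e^{LU(\ve_0/2)+o(L)}$, and $U(\ve_0/2)<U_0$. So \eqref{Up.5} yields
$$
A\le e^{o(L)}\big(e^{\ve L/2-LU_0}+\rho_j\big)\,.
$$
It remains to note that $|P(0)-s(j)|\le A+n^{-k}$ and $n^{-k}\le e^{-LU_0}$.
\end{proof}

\subsection{Proof of Theorem \ref{Th1}}

By \eqref{Up.2}, the lowest level satisfies $e^{LU_0}\rho_B\le1$ for large $n$. Let
$L_B$ be the highest level with this property. Consecutive levels differ by
$o(\ln n)$, so $e^{-L_BU_0}\le n^{o(1)}(\rho_B+h^k)$.

Work outside the negligible events above. By Proposition~\ref{Pr1}, the level chosen
in $B$ is at least $L_B$. By Proposition~\ref{Pr2}, the value recorded in $B$ has error
$e_B\le n^{C\ve}(\rho_B+h^k)$, with $C$ independent of $\ve$. The interpolation nodes
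are $h/(2k)$-separated. Comparing $S$ with its Taylor polynomial on each interval of
length $h$ and using \eqref{Up.2}, we obtain for large $n$
$$
\|\wh S_q-S\|^2\le Ch\sum_Be_B^2+Ch^{2k}\|S^{(k)}\|^2
\le n^{C\ve}\big(hn^{1-2k}+h^{2k}\big)\le2n^{C\ve}h^{2k}\,.
$$
Since always $|\wh S_q|\le Cn$, the negligible events do not affect the risk. As $\ve$
is arbitrary, the theorem follows. \qed

\section{Lower bound}\label{Lo}

The signals $\pm cn^{-k}\phi_{n+1}$ belong to $W^k_r$ and give the same law of the
data. This proves Theorem~\ref{Th2} for $q=0$.

From now on the intensity equals $\lambda$, $0<q\le2$ and $\lambda\Psi(q)>1$. Choose
$q'>q$, $\lambda'<\lambda$ and $0<\ve<1$ such that
\begin{equation}\label{Lo.1}
\lambda'\Psi(q')\ge1+\ve\,,\qquad(1+2\ve)q<q'\,.
\end{equation}
We shall show that a change of the signal can be absorbed by moving the spikes and
changing their sizes.

\subsection{Active cells}

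Cut the circle $\T=\R/n\mathbb Z$ into cells $[l\tau,(l+1)\tau)$, where $1/\tau$ is a
fixed integer with $\lambda e^{-\lambda\tau}>\lambda'$. Since $p$ is continuous, there
is a probability density $\psi=\chi^2$, with $\chi$ smooth and compactly supported in
$(0,\tau)\times(\R\setminus\{0\})$, such that
$$
\lambda'\tau\,\psi(x,y)\le\lambda e^{-\lambda\tau}p(y)\,.
$$
The right side is the density of the configurations that have exactly one spike in
the cell. So the noise can be generated as follows, independently in each cell. With
probability $\lambda'\tau$ the cell is \emph{active} and contains one spike, whose
position and size $\zeta_l=(x_l,y_l)$ have the shifted density $\psi$. Otherwise its
content is drawn from the residual law.

Let $\cG$ be generated by the set of active cells and the contents of all other cells.
Given $\cG$, the $\zeta_l$ are independent. We let each $\zeta_l$ range over the shift
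of a fixed small compact neighbourhood of the support of $\psi$. Then the $x_l$ are
$\tau_0$-separated for some constant $\tau_0>0$, and $|y_l|\ge c$. For a $C^1$ function
$\Phi$ of $\zeta=(\zeta_l)$ put
$$
\|\Phi\|_*=\sup|\Phi|+\sum_l\sup|\nabla_{\zeta_l}\Phi|\,.
$$
This norm is submultiplicative.

Fix an integer $d\ge2$ with $q(d-1)>1$. Put $\kappa(x)=c(1+|x|)^{-d}$ on $\T$, where
$|x|$ is the distance to $0$. The constant $c$ is chosen so small that
$\kappa*\kappa\le\kappa/2$ for all $n$.

\subsection{A sampling formula}

\begin{proposition}\label{Pr3}
There are $\cG$-measurable variables $K_0,\ldots,K_{n-1}\in[1,\infty]$ such that,
uniformly in $j$,
\begin{equation}\label{Lo.2}
\P(K_j=\infty)=o(1/n)\,,\qquad\E K_j^q{\bf 1}_{\{K_j<\infty\}}\le C\,,
\end{equation}
and the following holds. If $K_j<\infty$ and $x\in[j,j+1)$, then every combination
$f$ of the $\phi_i(\cdot/n)$, $i\le n$, satisfies
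\begin{equation}\label{Lo.3}
f(x)=\sum_l\big(\alpha_l(x)f(x_l)+\beta_l(x)f'(x_l)\big)+\int_\T e(x,v)f(v)\,\d v\,.
\end{equation}
The sum is over the active cells. The coefficients are real $C^1$ functions of
$\zeta$, do not depend on $f$, and obey
\begin{equation}\label{Lo.4}
\|\alpha_l(x)\|_*+\|\beta_l(x)\|_*\le K_j\,\kappa(x-l\tau)\,,\qquad
\|e(x,v)\|_*\le\kappa(x-v)\,.
\end{equation}
\end{proposition}

\begin{proof}
Fix an integer $M$ with $\pi\ve M\ge4$. A large integer $J$, and then a large $t_0$,
will be fixed below. A \emph{scale} is a multiple $t$ of $J$ with
$t_0\le t\le\ln^2n$. We write $R=Mt$.

\medskip
\emph{Step 1. Choice of a scale.}
Cut $[j-R,j+R)$ into $J$ equal parts and let $n_i$ be the number of active cells in
the $i$th part. Let $\nu$ equal $n_iJ/(2R)$ on the $i$th of the $J$ equal parts $A_i$ of
$[-1,1]$. Proposition~\ref{A4} gives a function $0\le\mu\le\nu$ with
$$
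u=G(1+\ve-2\mu)\ge0\,.
$$
We fix one such $\mu$ for each vector of counts. Call the scale, and the vector of
counts, \emph{good} if $Ru(0)\le t$.

Fix a vector of counts that is not good. By Proposition~\ref{A4} there is a Green
function $g=g_\Omega$ with $R\int g\,(1+\ve-2\nu)\,\d x>t$. Let $g_i$ be the mean of $g$
over $A_i$. For the fixed vector, $\sum g_in_i=R\int g\nu\,\d x$. The random counts are
independent binomial variables with mean $2R\lambda'/J$. By Jensen's inequality,
Proposition~\ref{A5} and \eqref{Lo.1},
\begin{align*}
\ln\E\exp\Big(-2q'\sum_ig_in_i\Big)&\le-\frac{2R\lambda'}J\sum_i(1-e^{-2q'g_i})\\
&\le-R\lambda'\int(1-e^{-2q'g})\,\d x\le-q'(1+\ve)R\int g\,\d x\,.
\end{align*}
By Markov's inequality, the fixed vector has probability at most $e^{-q't}$. There
are at most $Ct^J$ vectors of counts, so
$$
\P(t\mbox{ is not good})\le Ct^Je^{-q't}\,.
$$
Let $t$ now be the smallest good scale and put $K_j=e^{(1+2\ve)t}$. If there is no
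good scale, put $K_j=\infty$. Then \eqref{Lo.2} follows from \eqref{Lo.1}.

\medskip
\emph{Step 2. Choice of nodes.}
In the $i$th part select the first $[R\int_{A_i}\mu\,\d x]\le n_i$ active cells. Drop
those within distance $2$ of $j$ or of $j\pm R$. For the remaining cells put
$z_l=x_l-x$, so that $1\le|z_l|\le R-1$.

Proposition~\ref{A1} applies to these nodes, and also to these nodes with one
omitted, with $C_0=1/\tau$ and $\Delta=C/J+CJ/R$. If $z=0$ or $z$ is the omitted node,
separation bounds the last term in that proposition by $C\Delta$. Taking $J$ and then
$t_0$ large, we obtain for all $\zeta$
\begin{equation}\label{Lo.5}
\Big|\sum_{m:\,z_m\ne z}G(z/R,z_m/R)-R\,G\mu(z/R)\Big|\le\frac{\ve t}4
\end{equation}
whenever $z=0$ or $z$ is a node.

\medskip
\emph{Step 3. The formula.}
With $\sinc z=z^{-1}\sin z$, define in the slit plane $R\cD$
$$
H(z)=\sinc^d(z/R)\,e^{(\pi+d/R)(R-\sqrt{R^2-z^2})}
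\prod_l\frac{b^2(0,z_l/R)}{b^2(z/R,z_l/R)}\,.
$$
Then $H(0)=1$, $H(\bar z)=\overline{H(z)}$, and the only poles of $H$ are double poles
at the nodes. We have $|f(x+z)|\le C_fe^{\pi|\Im z|}$ and
$\Re\sqrt{R^2-z^2}\ge|\Im z|$, and $|b|\to1$ at infinity. So
$f(x+z)H(z)/z=O(|z|^{-d-1})$. Put $H_l(z)=(z-z_l)^2H(z)/z$. The residue theorem gives
$$
f(x)+\sum_l\big(H_l'(z_l)f(x_l)+H_l(z_l)f'(x_l)\big)
=\int_{|v|>R}\frac{\Im H(v+i0)}{\pi v}\,f(x+v)\,\d v\,.
$$
This is \eqref{Lo.3}, with $\alpha_l=-H'_l(z_l)$ and $\beta_l=-H_l(z_l)$ for the
selected cells, zero coefficients for the others, and $e$ obtained by periodizing the
kernel.

On the slits $|b|=1$ and $\Re\sqrt{R^2-v^2}=0$. By \eqref{Lo.5},
$$
|H(v+i0)|\le C|R/v|^d\,e^{Ru(0)-\pi\ve R+\ve t/2}\le C|R/v|^de^{-2t}\,.
$$
At a node, \eqref{Ep.1}, \eqref{Lo.5} and $u\ge0$ give
$$
|H_l(z_l)|\le CR^2\,e^{R(u(0)-u(z_l/R))+\ve t}\le CR^2e^{(1+\ve)t}\,.
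$$
Both $H(v+i0)/\sinc^d(v/R)$ and $H_l(z)$ near $z_l$ are products of $O(R)$ explicit
nonvanishing factors. The nodes are separated from each other, from $0$ and from
$\pm R$. Hence the derivatives of the logarithms of these factors in the nodes are
$O(R^C)$, uniformly in $v$. For the factors of $H_l$, formula \eqref{Ep.1} shows the same
for all derivatives of order at most two in $z$ and the nodes. Consequently
$$
\|\alpha_l(x)\|_*+\|\beta_l(x)\|_*\le CR^Ce^{(1+\ve)t}\,,\qquad
\|e(x,v)\|_*\le CR^Ce^{-2t}\kappa(x-v)\,.
$$
For the selected cells $\kappa(x-l\tau)\ge cR^{-d}$. Since $R=Mt$, the bounds
\eqref{Lo.4} hold once $t_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{Th2}}

Let $h=1/[n^{1/(kq+1)}]$ and $\delta=c_1h^k$. Take a smooth function
$\varphi_0\not\equiv0$ supported in $(0,1)$. For small $c_1$, all the signals
$$
S_\iota(t)=\delta\sum_{m=0}^{1/h-1}\iota_m\,\varphi_0(t/h-m)\,,\qquad
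\iota_m\in\{0,1\}\,,
$$
belong to $W^k_r$. Switching $\iota_m$ from $0$ to $1$ adds to the data
$(n\wh\theta_{i,n})_{i\le n}$ the vector
$$
{\bf a}=\Big(\int_\T\varphi(x)\phi_i(x/n)\,\d x\Big)_{i\le n},\qquad
\varphi(x)=\delta\varphi_0\Big(\frac x{nh}-m\Big)\,.
$$

Condition on $\cG$ and suppose that all $K_j$ are finite. Define
$({\cal E}\varphi)(v)=\int_\T\varphi(x)e(x,v)\,\d x$ and
$\wt\varphi=\sum_{i\ge0}{\cal E}^i\varphi$. By \eqref{Lo.4} the series converges in the
norm $\|\cdot\|_*$, and for $x\in[j,j+1)$
$$
\|\wt\varphi(x)\|_*\le|\varphi(x)|+2\,\kappa*|\varphi|(x)\le C\delta\,(1+r_j)^{1-d}\,,
$$
where $r_j$ is the distance from $j$ to the support of $\varphi$. Since
$\varphi=\wt\varphi-{\cal E}\wt\varphi$, integration of \eqref{Lo.3} against
$\wt\varphi$ gives
$$
\int_\T\varphi f\,\d x=\sum_l\Big(f(x_l)\int_\T\wt\varphi\,\alpha_l\,\d x
+f'(x_l)\int_\T\wt\varphi\,\beta_l\,\d x\Big).
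$$
The right side is the derivative of $\sum_ly_lf(x_l)$ along the vector field with
components
$$
{\bf v}_l=\Big(y_l^{-1}\int_\T\wt\varphi\,\beta_l\,\d x\,,\
\int_\T\wt\varphi\,\alpha_l\,\d x\Big).
$$
So the derivative of the data along ${\bf v}$ is identically ${\bf a}$. By
\eqref{Lo.4} and the Cauchy--Schwarz inequality,
$$
\sum_l\|{\bf v}_l\|_*^2\le C\Gamma^2\,,\qquad
\Gamma^2=\delta^2\sum_jK_j^2(1+r_j)^{2-2d}\,.
$$
By Proposition~\ref{A6}, the total variation distance between the conditional laws of
the data under two neighbouring signals is at most $C\min(1,\Gamma)\le C\Gamma^{q/2}$.

As $q\le2$ and $q(d-1)>1$, \eqref{Lo.2} implies
$$
\E\,\Gamma^q{\bf 1}_{\{\max K_j<\infty\}}\le C\delta^q\sum_j(1+r_j)^{-q(d-1)}
\le C\delta^qnh\le Cc_1^q\,.
$$
Thus the unconditional distance is at most $Cc_1^{q/2}+o(1)$, which is below $1/2$ for
small $c_1$ and large $n$. Assouad's lemma \cite[Theorem 2.12]{Ts} states that when
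all neighbouring laws on a cube $\{0,1\}^N$ are within distance $1/2$, every estimator
of the vertex has maximal expected Hamming loss at least $N/4$. Here $N=1/h$. If each
$\iota_m$ is estimated by the nearer of its two alternatives, every wrong coordinate
contributes at least $\delta^2h\|\varphi_0\|^2/4$ to the squared error. Hence
$\cM_n(\lambda)\ge c\delta^2$, which proves Theorem~\ref{Th2}. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Green potentials}

The first estimate is of a standard type; compare \cite[Lemma 5.1]{SU}.

\begin{proposition}\label{A1}
Let $0\le\mu\le C_0$ on $[-1,1]$ and let $Z$ be a list in $[-L,L]$. Suppose that
$|L^{-1}\#(Z\cap LI)-\int_I\mu\,\d x|\le\Delta\le1/2$ for all intervals
$I\subset[-1,1]$. Put $\Delta'=\Delta\ln(2/\Delta)+2C_0\Delta$. Then for $|x|<L$
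$$
-\Delta'\le\frac1L\sum_{z\in Z}G\Big(\frac xL,\frac zL\Big)-G\mu\Big(\frac xL\Big)
\le\Delta'+\frac1L\sum_{z\in Z}\ln_+\frac{L\Delta}{|x-z|}\,.
$$
\end{proposition}

\begin{proof}
The upper level sets of $G(x/L,\cdot)$ are intervals. So its truncation at height
$\ln(2/\Delta)$ contributes an error of at most $\Delta\ln(2/\Delta)$. By \eqref{Ep.1},
the remainder lies between $0$ and $\ln_+(\Delta/|x/L-\cdot|)$. The integral of the last
function against $\mu$ is at most $2C_0\Delta$.
\end{proof}

\begin{proposition}\label{A2}
If $q>0$ and $\lambda\Psi(q)<1$, then for small $\gamma>0$ the profile
$\mu=\lambda(|\omega|^{2q}-\gamma)_+$ has the properties listed in Section~\ref{Ep}.
\end{proposition}

\begin{proof}
The substitution $x=2t/(1+t^2)$, for which $\omega(x)=t$, gives
$$
\int_{-1}^1(1-|\omega|^{2q})\,\d x=\pi q\Psi(q)\,,\qquad
\int_0^1\frac{\omega^{2q}}{\sqrt{1-x^2}}\,\d x=\frac\pi4\Psi(q)\,.
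$$
Since $G(0,\cdot)=-\ln|\omega|$, for $\gamma=0$ we have
$$
\cI=q\big(\pi\lambda\Psi(q)-2G\mu(0)\big)<qU_0\,.
$$
By continuity, \eqref{Ep.3} holds for small $\gamma>0$.

The function $\sigma=1-2\mu$ is then even, Lipschitz and nonincreasing on $[0,1]$.
Moreover,
$$
A=\int_0^1\frac{\sigma(v)}{\sqrt{1-v^2}}\,\d v\ge\frac\pi2\big(1-\lambda\Psi(q)\big)>0\,.
$$
We have $\partial_xG(x,v)=\sqrt{1-v^2}/((v-x)\sqrt{1-x^2})$, and the principal value of
$\int_0^1(v^2-x^2)^{-1}(1-v^2)^{-1/2}\,\d v$ is zero. Hence for $0<x<1$
$$
U'(x)=\frac{2x}{\sqrt{1-x^2}}
\Big((1-x^2)\int_0^1\frac{\sigma(v)-\sigma(x)}{(v^2-x^2)\sqrt{1-v^2}}\,\d v-A\Big)<0\,.
$$
Finally, $U$ is even and continuous, and $U(1)=0$.
\end{proof}

\subsection{Band-limited test functions}

\begin{proposition}\label{A3}
Let $L$ be large, let $Z$ be any finite list in $[-L,L]$ and let $d=2k+2$. Put
$$
F(x)=\sinc^{2d}(x/L)\,e^{(\pi-2d/L)\sqrt{L^2-x^2}}\prod_{z\in Z}b(x/L,z/L)
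\quad\mbox{for }|x|<L\,,
$$
and $F(x)=0$ for $|x|\ge L$. There is a real entire function $f$ of type at most $\pi$
such that
\begin{equation}\label{A.1}
|f(x)-F(x)|\le CL\,(1+|x|/L)^{-2k-2}\,,\quad x\in\R\,,
\end{equation}
where $C$ depends only on $k$.
\end{proposition}

\begin{proof}
Let $F_0$ be given by the same formula with $\sinc^d$ in place of $\sinc^{2d}$. It is
analytic in $L\cD$ and is $O(e^{(\pi-d/L)|z|})$ there, because $|b|\le1$. Within distance
$2/L$ of the slits one has $\Re\sqrt{L^2-z^2}\le C$, and so
$|F_0(z)|\le C(1+|z|/L)^{-d}$.

Take a smooth cut-off $0\le\chi_0\le1$, symmetric about $\R$, with
$|\nabla\chi_0|\le CL$, which equals $0$ within distance $1/L$ of the slits and $1$
beyond distance $2/L$. Put $F_1=(\pi z)^{-1}*(F_0\bar\partial\chi_0)$, the convolution
being taken in the plane. Splitting the integral at distance $1$ from the singularity
shows that $|F_1|\le CL$ everywhere. Since $\bar\partial F_1=F_0\bar\partial\chi_0$, the
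function $\chi_0F_0-F_1$ is entire. It is real on $\R$ by symmetry. Then
$f(z)=\sinc^d(z/L)\,(\chi_0F_0-F_1)(z)$ has the required properties.
\end{proof}

\subsection{An extremal problem}

Let $\Omega\subset(-1,1)$ run over the finite unions of open intervals with disjoint
closures such that $0\in\Omega$. Denote by $g_\Omega$ the Green function of
$(\mathbb C\setminus\R)\cup\Omega$ with singularity $-\ln|z|$ at $0$, extended by zero to
$\R\setminus\Omega$. The next statement is a version of the constrained equilibrium
problem of Rakhmanov \cite{Ra} and of Dragnev and Saff \cite{DS}.

\begin{proposition}\label{A4}
Let $a>0$ and let $\nu\ge0$ be bounded and measurable on $[-1,1]$. There is a function
$0\le\mu\le\nu$ such that $u=G(a-2\mu)\ge0$ and, if $u(0)>0$,
$$
u(0)\le\sup_\Omega\int g_\Omega\,(a-2\nu)\,\d x\,.
$$
\end{proposition}

\begin{proof}
The operator $G$ is symmetric and compact in $L_2[-1,1]$. So the functional
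$\int(a-2\mu)\,G(a-2\mu)\,\d x$ attains its minimum on the weakly compact convex set
$\{0\le\mu\le\nu\}$. By the first variation, the minimizer satisfies $\mu=\nu$ a.e.\ on
$\{u>0\}$ and $\mu=0$ a.e.\ on $\{u<0\}$.

As a function on $\cD$, the potential $u$ is continuous and tends to $0$ at the
boundary. It is superharmonic on the open set $\{u<0\}$, so this set is empty.

If $u(0)>\gamma>0$, cover the compact set $\{x\in(-1,1):u(x)\ge\gamma\}$ by some
$\Omega\subset\{u>0\}$. In the domain $(\mathbb C\setminus\R)\cup\Omega$, subtract from $u$
the Green potential of $(a-2\nu){\bf 1}_\Omega$. The difference is bounded and harmonic,
with boundary values at most $\gamma$. Hence
$u(0)\le\gamma+\int g_\Omega(a-2\nu)\,\d x$. Let $\gamma\to0$.
\end{proof}

The following inequality is what makes the two bounds match. By the proof of
Proposition~\ref{A2}, it is an equality for a centred interval. It is in the spirit of
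Baernstein's comparison theorems \cite{Ba}, and the proof uses the comb map of the
domain (see \cite{EY}).

\begin{proposition}\label{A5}
For every $\Omega$ and every $q>0$,
$$
\int_\R(1-e^{-2qg_\Omega})\,\d x\ge q\Psi(q)\int_\R g_\Omega\,\d x\,.
$$
\end{proposition}

\begin{proof}
Write $g=g_\Omega$. Choose $\vartheta$ so that $-g+i\vartheta$ is analytic in the upper
half-plane and $\vartheta(z)-\arg z\to0$ as $z\to0$. The function $\vartheta$ is bounded
and extends continuously to all boundary points except $0$, including $\infty$. On
$\Omega\setminus\{0\}$ it is locally constant, since $\partial_yg=0$ there by symmetry. In
the interior of $\R\setminus\Omega$ we have $\partial_x\vartheta=\partial_yg>0$. So its
boundary values rise from $0$ at $0+$, through a value $\vartheta_0\in(0,\pi)$ at
$\infty$, to $\pi$ at $0-$. In particular, $0<\vartheta<\pi$ in the half-plane.

Let $\Theta(t)={\rm sign}(t)(1-e^{-2q|t|})$. Let $\Lambda(t,\theta)$ be the bounded
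harmonic function in the strip $0<\theta<\pi$ that equals $\Theta(t)$ on both edges. The
Poisson kernels of the two edges add up to
$\pi^{-1}\sin\theta\cosh t/(\sinh^2t+\sin^2\theta)$. Therefore
$$
\Lambda(t,\theta)=\E\,\Theta\big(t+\arsinh({\cal C}\sin\theta)\big)\,,
$$
where ${\cal C}$ is a standard Cauchy variable. Thus $\Lambda(0,\theta)=0$. For $t>0$ the
function $\Theta$ is concave, hence superharmonic, so $\Lambda\le\Theta$ in the
half-strip $t>0$. Since $\Theta'$ decreases in $|t|$,
$$
\partial_t\Lambda(0,\theta)\ge\partial_t\Lambda(0,\pi/2)
=2q\int_\R\frac{e^{-2q|t|}}{\pi\cosh t}\,\d t=q\Psi(q)\,.
$$

The harmonic functions $g$ and $\Lambda(g,\vartheta)$ are the Poisson integrals of their
boundary values, which vanish outside $\Omega$. Consequently
\begin{align*}
\int\Theta(g)\,\d x&\ge\int\Lambda(g,\vartheta)\,\d x
=\lim_{y\to\infty}\pi y\,\Lambda\big(g(iy),\vartheta(iy)\big)\\
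&=\partial_t\Lambda(0,\vartheta_0)\lim_{y\to\infty}\pi y\,g(iy)
\ge q\Psi(q)\int g\,\d x\,.\qedhere
\end{align*}
\end{proof}

\subsection{Distance between shifted laws}

Integration by parts in the times and sizes of jumps is a known device of the
Malliavin calculus; see \cite{BBM}. We need the following form of it.

\begin{proposition}\label{A6}
Let $\zeta=(\zeta_l)$ consist of finitely many independent vectors whose densities
$\psi_l$ are shifts of the density $\psi=\chi^2$ of Section~\ref{Lo}. Let $\Phi$ be a
smooth map into $\R^n$, and let ${\bf v}=({\bf v}_l)$ be a $C^1$ vector field along which
$\Phi$ has the constant derivative ${\bf a}$. Then the total variation distance between
the laws of $\Phi(\zeta)$ and $\Phi(\zeta)+{\bf a}$ is at most
$C(\sum_l\|{\bf v}_l\|_*^2)^{1/2}$, where $C$ depends only on $\psi$.
\end{proposition}

\begin{proof}
Put $\Xi_l=\psi_l^{-1}{\rm div}_{\zeta_l}(\psi_l{\bf v}_l)$ and $\Xi=\sum_l\Xi_l$. For a
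smooth compactly supported $T$ on $\R^n$, integration by parts gives
$$
\E\,T(\Phi+{\bf a})-\E\,T(\Phi)=\int_0^1\E\,{\bf a}\cdot\nabla T(\Phi+t{\bf a})\,\d t
=-\int_0^1\E\,T(\Phi+t{\bf a})\,\Xi\,\d t\,.
$$
So the distance is at most $(\E\,\Xi^2)^{1/2}$.

Since $|\nabla\psi|^2\le4\psi|\nabla\chi|^2$, we have $\E\,\Xi_l^2\le C\|{\bf v}_l\|_*^2$.
For $l\ne m$, integration by parts in $\zeta_l$ and then in $\zeta_m$ gives
$$
\E\,\Xi_l\Xi_m=\E\,{\rm tr}\big(\nabla_{\zeta_m}{\bf v}_l\,\nabla_{\zeta_l}{\bf v}_m\big)\,,
$$
first for smooth fields and then, by approximation, for $C^1$ fields. The sum of these
terms is at most
$C\sum_{l,m}\sup|\nabla_{\zeta_m}{\bf v}_l|^2\le C\sum_l\|{\bf v}_l\|_*^2$.
\end{proof}

\end{document}
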